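\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{microtype}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\spn}{\operatorname{span}}
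\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\bra}[1]{\langle #1\rvert}
\newcommand{\braket}[2]{\langle #1\vert #2\rangle}

\title{Quantum List Recovery and Decoding: List Size Two Suffices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quantum list decoding (QLD) and quantum list recovery (QLR) ask for a
measurement that, with certainty, confines the logical error to the span of
\(L\) known Pauli operators. Jeronimo and Ma determined the order of the
optimal \(L\) for folded quantum Reed--Solomon (FQRS) codes and random CSS
codes. At rate \(R\) and radius \((1-R)/2-\gamma\), it is
\(\Theta(1/\gamma)\) for QLD and \(\ell^{\Theta(1/\gamma)}\) for QLR with
input lists of size \(\ell\). Their QLD converse is a quantum version of the
generalized Singleton bound, which classically holds for all codes, linear
or not.

We show that these lower bounds fail for general quantum codes. We use an
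operational definition, modeled on that of Leung and Smith, which agrees with
the usual one on stabilizer codes. For fixed \(R\in(0,1)\), \(\ell\ge2\) and
\(0<\gamma<(1-R)/4\), the optimal list sizes over large constant alphabets are
\[
  L^\star_{\rm QLD}=L^\star_{\rm QLR}=2 .
\]
The optimal QLD radius for a fixed list size \(L\) is
\[
  \rho_1^\star=\frac{1-R}{4},
  \qquad
  \rho_L^\star=\frac{1-R}{2}\quad\text{for every }L\ge2 .
\]

For achievability, we prove a list-compression theorem that holds for every
error model. Any code with \(k\) logical qudits and list size \(L\) has an
explicit subcode with list size two, at a cost of \(O(\log k+\log L)\) logical
qudits. This gives explicit subcodes of FQRS codes for QLR, explicit
constant-alphabet codes for QLD, and nonexplicit qubit codes at every rate
below the hashing bound. For the converses, we show that every quantum code
needs exponential lists beyond radius \((1-R)/2\), and that exceeding the
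generalized Singleton radius by a constant requires a linear number of
non-Clifford gates in a unitary encoder. On registers made of qubits, our
encoders match this gate count up to a constant factor.
\end{abstract}

\clearpage
\tableofcontents
\clearpage

\section{Introduction}

A quantum code of rate \(R\) can tolerate up to a \((1-R)/2\) fraction of
erasures, but it can exactly correct at most a \((1-R)/4\) fraction of
adversarial errors~\cite{KL97,Rai99}. Two relaxations close this gap.
Approximate error correction allows a small error in the recovered
state~\cite{CGS05,BGG24,MTW25}. Quantum list decoding (QLD) allows no error,
but lets the decoder finish with a short list of possible logical
errors~\cite{LS08,BGG24}. Bergamaschi, Golowich, and Gunn~\cite{BGG24} also
introduced quantum list recovery (QLR), in which the decoder is given \(\ell\)
candidate Pauli errors for each register, and most of these local lists
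contain the true error. This paper determines how short the output list can
be in both problems.

\medskip
\noindent\textbf{List decoding.}
The generalized Singleton bound of Shangguan and Tamo~\cite{ST20} and
Roth~\cite{Rot22} says that a classical code of rate \(R_{\rm c}\) and list
size \(L\) has radius at most \(\frac{L}{L+1}(1-R_{\rm c})+o(1)\). Thus radius
\(1-R_{\rm c}-\eps\) requires \(L=\Omega(1/\eps)\). The bound does not assume
linearity, and folded Reed--Solomon codes approach it~\cite{CZ25}.

Jeronimo and Ma~\cite{JM26} proved the quantum counterpart
\begin{equation}
\label{eq:qgsb}
  \rho\le\frac{L}{L+1}\cdot\frac{1-R}{2}+o(1)
\end{equation}
for balanced scalar CSS codes and for folded quantum Reed--Solomon (FQRS)
codes. They also showed that FQRS codes and random CSS codes approach it.
Explicit quantum LDPC codes that are list decodable near radius \((1-R)/2\)
were constructed in~\cite{GJS26,JMS26}.

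\medskip
\noindent\textbf{List recovery.}
Here linearity matters classically. At fixed rate and gap \(\eps\), the
optimal output list size is \(\Theta(\ell/\eps)\) for general codes
(see~\cite{BCPZ26}) and \(\ell^{\Theta(1/\eps)}\) for linear
codes~\cite{CZ25,LS25,BCDZ26}. For FQRS codes and random CSS codes at radius
\((1-R)/2-\gamma\), it is \(\ell^{\Theta(R_1/\gamma)}\), where
\(R_1=(1+R)/2\)~\cite{JM26}.

\subsection{General quantum codes: Two questions}

The quantum list-size bounds above concern stabilizer codes, and they count
the logically distinct errors that share a syndrome. The underlying task makes
sense for every code. Following Leung and Smith~\cite[Definition~2]{LS08}, we
regard a list decoder as a measurement of the corrupted codeword. It returns a
classical outcome \(\sigma\) and a logical register. The outcome determines
\(L\) logical Pauli operators \(P_1,\ldots,P_L\), and the register is promised
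to hold
\[
  (c_1P_1+\cdots+c_LP_L)\ket\psi ,
\]
where \(\ket\psi\) is the encoded state and the coefficients do not depend on
\(\ket\psi\). The promise must hold for every allowed error and every outcome.

Proposition~\ref{prop:consistent} gives three reasons to regard this as the
right extension. For a stabilizer code, the optimal \(L\) is exactly the list
size of~\cite{BGG24,JM26}, even though the decoder may perform any measurement.
For \(L=1\), the definition is exact error correction. For every code and every
\(L\), it is equivalent to ordinary zero-error list decoding of a classical
message sent by superdense coding. We can therefore ask the following.

\begin{enumerate}
\item \textbf{Dropping the stabilizer structure:}
\emph{Can general quantum codes have shorter lists?}

The classical picture suggests that QLR might improve to
\(\Theta(\ell/\gamma)\), and that~\eqref{eq:qgsb} should hold for all codes.
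In particular, choosing a stabilizer code by a hidden random key does not help.
A zero-error guarantee must hold for each value of the key, so the lower bound
applies to each stabilizer code in the family.

\item \textbf{Remaining obstructions:}
\emph{Which converses hold for all codes, and how much stabilizer structure
does~\eqref{eq:qgsb} need?}

The proof of~\eqref{eq:qgsb} cuts logical operators into pieces and patches
the pieces together. This uses logical operators that are tensor products
across registers, and a general code need not have any nontrivial ones.
\end{enumerate}

\subsection{Our contributions}

We show that list size two suffices for both problems, at every radius below
\((1-R)/2\). The output list size depends on neither the gap \(\gamma\) nor
the input list size \(\ell\).

\subsubsection*{1. Compressing any list to size two (to Question 1)}

\begin{theorem}[Informal version of Corollary~\ref{cor:compress}]
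Let \(V_0\) be any quantum code with \(k\) logical qudits, and let \(L\ge2\)
and \(\delta\in(0,1]\). There is an \(r=O(\log(kL/\delta))\) such that, if
\(r<k\), then \(V_0\) has an explicit subcode with \(k-r\) logical qudits and
the following property. Whenever \(V_0\) has list size \(L\) against a set of
errors, the subcode has list size two against the same set. Moreover, with
probability at least \(1-\delta\) the decoder outputs a list of size one.
\end{theorem}

The subcode does not depend on the set of errors. Consequently, in every error
model, each rate that is achievable with subexponential lists is also
achievable with lists of size two.

\subsubsection*{2. Codes with list size two (to Question 1)}

We apply the compression theorem to three stabilizer families. The parameters
\(R,\gamma,\ell\) are fixed, and the block length \(n\) grows.

\begin{itemize}[itemsep=2pt]
\item \textbf{FQRS codes.} Giving up \(O(\log n)\) logical qubits reduces the
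QLR list size at radius \((1-R)/2-\gamma\) from at least
\(\ell^{\lceil R_1/\gamma\rceil}\) to two. The registers have \(O(\log n)\)
qubits, and encoding and decoding are efficient (Theorem~\ref{thm:fqrs}).

\item \textbf{Explicit codes over constant alphabets.} Subcodes of the codes
of Gay, Jeronimo, and Shukul~\cite{GJS26} are QLD with list size two within
\(\gamma\) of the Singleton radius (Theorem~\ref{thm:constant}).

\item \textbf{Random stabilizer codes.} Their subcodes give QLR with list size
two at radius \((1-R)/2-\gamma\) over alphabets of size
\((2\ell)^{O(1/\gamma)}\). On qubits, they give QLD with list size two at
every positive rate below the hashing bound \(1-h(\rho)-\rho\log_23\), where
\(h\) is the binary entropy (Theorem~\ref{thm:random}).
\end{itemize}

Efficiency here refers to circuits with arbitrary one- and two-qubit gates,
applied exactly; see Section~\ref{sec:model}. We treat the standard-radius
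notions only, and we make no LDPC claim for the subcodes.

\subsubsection*{3. Converses for general codes (to Question 2)}

Every family of rate \(R\) needs exponential lists at any fixed radius above
\((1-R)/2\) (Theorem~\ref{thm:singleton}). We also extend~\eqref{eq:qgsb} to
all codes whose unitary encoder uses a number of single-qudit non-Clifford
gates that is sublinear in the number of physical qudits
(Theorem~\ref{thm:magic}). On registers made of qubits, our encoders use a
linear number of \(T\) gates, so this condition cannot be weakened by more
than a constant factor.

\subsubsection*{4. Matching achievability and lower bounds}

Over large constant alphabets, these results determine the optimal QLD list
size at every radius except two boundary values
(Corollary~\ref{cor:matching}). It is one below \((1-R)/4\), two between
\((1-R)/4\) and \((1-R)/2\), and exponential above \((1-R)/2\). For QLR with
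\(\ell\ge2\), it is two at every radius below \((1-R)/2\).
Table~\ref{tab:results} compares these values with earlier ones.

\begin{table}[h]
\centering
\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{@{}llll@{}}
\toprule
& All classical codes & FQRS, random CSS~\cite{JM26} & All quantum codes\\
\midrule
Decoding list size & \(\Theta(1/\eps)\) & \(\Theta(1/\gamma)\) & \(2\)\\
Recovery list size & \(\Theta(\ell/\eps)\) & \(\ell^{\Theta(1/\gamma)}\) & \(2\)\\
Radius for fixed \(L\ge2\) & \(\frac{L}{L+1}(1-R_{\rm c})\)
  & \(\frac{L}{L+1}\cdot\frac{1-R}{2}\) & \(\frac{1-R}{2}\)\\
\bottomrule
\end{tabular}
\caption{Optimal parameters at a fixed rate over large alphabets. The first
two rows are at radius \(1-R_{\rm c}-\eps\) or \((1-R)/2-\gamma\), for small
gaps and \(\ell\ge2\). The last column is this work.}
\label{tab:results}
\end{table}

\subsection{Technical overview}

Once the original code has been list decoded, the remaining error is a
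superposition of \(L\) known Pauli operators of arbitrary weight. We therefore
need a single code of small redundancy that reduces \emph{every} set of \(L\)
Pauli errors to a list of two.

\begin{enumerate}
\item \textbf{A key in superposition.}
We encode \(\ket\psi\) as a uniform superposition of the states
\(\ket u\otimes W_u\ket\psi\). Here \(u\) ranges over a small set \(\Gamma\)
of keys, and \(W_u\) is a Pauli operator. The set \(\Gamma\) has small
intersection with each of its translates, as in algebraic manipulation
detection~\cite{CDF08}. The operators \(W_u\) come from the small-bias space
of~\cite{AGHP92}, so an error on the data writes a fingerprint~\cite{BCWW01}
into the phases of the key.

This is a variant of Bergamaschi's Pauli manipulation detection
codes~\cite{Ber24}, and composing such a code with a list-decodable code is
also his idea. His decoder recovers the state approximately. It does not
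restrict the logical error on its unlikely outcomes, whereas we must control
every outcome.

\item \textbf{Excluding all but two states.}
Suppose that the key and the data were in a product state for each of the
\(L\) errors. We would then have to distinguish \(L\) nearly orthogonal key
states. This cannot be done with certainty. However, if their Gram matrix is
diagonally dominant, some measurement excludes all but two of them with
certainty. This is a known consequence of factor width~\cite{BCPT05}. Dalai,
Girardi, and Lami~\cite{DGL26} use it to send classical messages over
pure-state channels with list size two. Related exclusion measurements appear
in~\cite{HB20,JRS25}.

\item \textbf{Disentangling the key with an anchor.}
The key is entangled with the data. To remove \(W_u\), the decoder must know
\(u\), but it sees only \(z=u+a\), where the shift \(a\) depends on the error.
Most values of \(z\) are consistent with only one of the listed shifts. The
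few ambiguous values are the obstacle. If the decoder measured whether \(z\)
is ambiguous, then a positive answer would destroy the fingerprint and could
leave many candidates.

Instead, the decoder performs an unsharp measurement whose outcome is an
ambiguous point \(o\), called the \emph{anchor}. This outcome keeps the
amplitude at \(o\), a share of the amplitude at every unambiguous point, and
nothing else. At \(o\), the decoder leaves the unknown operator \(W_{o-a}\) in
place. At each unambiguous point, it knows \(a\) and replaces \(W_{z-a}\) by
\(W_{o-a}\). For each listed error, the data now carries one fixed Pauli
operator, and so the state is exactly a product. The unambiguous points carry
most of the weight, which keeps the Gram matrix diagonally dominant.
\end{enumerate}

\paragraph{Roadmap.}
Section~\ref{sec:prelim} defines list decoders and compares the definition
with the stabilizer one. Section~\ref{sec:compress} proves the compression
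theorem, and Section~\ref{sec:converse} proves the converses.
Sections~\ref{sec:explicit} and~\ref{sec:random} apply these results to
explicit and random stabilizer codes.

\section{Preliminaries}
\label{sec:prelim}

Fix a prime \(p\), and put \(\omega:=e^{2\pi i/p}\). A qudit has dimension
\(p\), and \(\cH_k:=(\C^p)^{\otimes k}\). Logarithms without a subscript are
to base two. We write \(A\propto B\) if \(A\) and \(B\) differ by a phase.

\subsection{Paulis, codes, and quantum list problems}
\label{sec:model}

For a label \(e=(a,b)\in\F_p^{2k}\), let \(E_e:=X(a)Z(b)\), where
\(X(a)\ket z=\ket{z+a}\) and \(Z(b)\ket z=\omega^{b\cdot z}\ket z\). Then
\[
  E_eE_f\propto E_{e+f},
  \qquad
  E_eE_f=\omega^{[e,f]}E_fE_e,
\]
for a nondegenerate alternating bilinear form \([\cdot,\cdot]\). Orthogonal
complements of label spaces refer to this form. The operators \(E_e\) are an
orthonormal basis for the inner product
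\(\langle A,B\rangle:=p^{-k}\tr(A^\dagger B)\). Paulis over an extension field
of \(\F_p\) take this form after choosing a basis and its trace-dual basis.

A \emph{code} is an isometry \(V:\cH_k\to\cH_N\) with \(k\ge1\). When
\(N=mn\), we group the qudits into \(n\) registers of dimension \(Q:=p^m\).
The rate is \(k/N\). The weight of a Pauli is the number of registers on which
it acts nontrivially.

\begin{definition}[List decoder]
\label{def:decoder}
Let \(\cF\) be a set of operators on \(\cH_N\). An \emph{\(L\)-list decoder}
for \((V,\cF)\) consists of finitely many operators
\(D_\sigma:\cH_N\to\cH_k\) with \(\sum_\sigma D_\sigma^\dagger D_\sigma=I\),
and sets \(\Lambda_\sigma\subseteq\F_p^{2k}\) of size at most \(L\), such that
\[
  D_\sigma FV\in\spn\{E_e:e\in\Lambda_\sigma\}
  \qquad\text{for every }\sigma\text{ and every }F\in\cF .
\]
The decoder has \emph{ambiguity} at most \(\delta\) if, for all
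\(F\in\spn\cF\) and \(\psi\in\cH_k\),
\[
  \sum_{\sigma:\,|\Lambda_\sigma|\ge2}\|D_\sigma FV\psi\|^2
  \le\delta\,\|FV\psi\|^2 .
\]
\end{definition}

By linearity, the guarantee covers every channel with Kraus operators in
\(\spn\cF\), and every input entangled with a reference system. Leung and
Smith~\cite{LS08} state their condition for stabilizer codes and count
generators of a group containing the list. We count the elements of the list,
as~\cite{BGG24,JM26} do.

\begin{definition}[QLD and QLR]
A code is \((\rho,L)\)-\emph{QLD} if it has an \(L\)-list decoder for the set
of Paulis of weight at most \(\rho n\). It is \((\rho,\ell,L)\)-\emph{QLR} if,
for all local lists \(\cE_1,\ldots,\cE_n\subseteq\F_p^{2m}\) of size at most
\(\ell\), it has an \(L\)-list decoder for
\[
  \bigl\{E_x:\ x_i\notin\cE_i\text{ for at most }\rho n
  \text{ registers }i\bigr\}.
\]
\end{definition}

Taking \(\cE_i=\{0\}\) shows that QLR implies QLD.

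\paragraph{Efficiency.}
All efficiency claims are for \(p=2\). A procedure is \emph{efficient} if it
uses polynomially many one- and two-qubit gates and standard-basis
measurements. The entries of each gate are computed from the classical input
and earlier outcomes by polynomially many exact arithmetic operations,
comparisons, and square roots. In this model, an isometry between spaces of
dimension at most \(\Delta\) can be implemented exactly from its matrix at cost
\(\operatorname{poly}(\Delta)\), by decomposing it into two-level
unitaries~\cite{BBC95}.

\subsection{Agreement with the stabilizer definition}

The following lemma turns a bad list into a lower bound against all decoders.

\begin{lemma}[Confusable errors]
\label{lem:confusable}
Suppose that \(F_1,\ldots,F_J\in\cF\) satisfy \(F_jV\propto V'U_j\), where
\(V'\) is an isometry and \(U_1,\ldots,U_J\) are pairwise orthogonal unitaries
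on \(\cH_k\). Then every \(L\)-list decoder for \((V,\cF)\) has \(L\ge J\).
\end{lemma}

\begin{proof}
Choose \(\sigma\) with \(B:=D_\sigma V'\ne0\). Each \(BU_j\) lies in the span
of the \(E_e\) with \(e\in\Lambda_\sigma\). Parseval's identity and Bessel's
inequality give
\[
  J\langle B,B\rangle
  =\sum_j\sum_{e\in\Lambda_\sigma}|\langle E_e,BU_j\rangle|^2
  =\sum_{e\in\Lambda_\sigma}\sum_j|\langle B^\dagger E_e,U_j\rangle|^2
  \le|\Lambda_\sigma|\,\langle B,B\rangle .\qedhere
\]
\end{proof}

Let \(\ket\Phi\in\cH_k\otimes\cH_k\) be the standard maximally entangled state.

\begin{proposition}[Consistency of the definition]
\label{prop:consistent}
\leavevmode
\begin{enumerate}[label=(\roman*),itemsep=2pt]
\item Suppose that the image of \(V\) is a stabilizer code and that \(\cF\)
consists of Paulis. Let \(L_0\) be the largest number of pairwise
stabilizer-distinct errors in \(\cF\) with a common syndrome. Every \(L\)-list
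decoder has \(L\ge L_0\). If \(V\) is a Clifford encoder, syndrome measurement
gives an \(L_0\)-list decoder.

\item A \(1\)-list decoder exists if and only if \(V\) corrects \(\cF\)
exactly.

\item An \(L\)-list decoder exists if and only if there is a measurement that,
on every nonzero vector \((FVE_e\otimes I)\ket\Phi\) with \(F\in\cF\) and
\(e\in\F_p^{2k}\), outputs with certainty a set of at most \(L\) labels
containing \(e\).
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Let \(F_1,\ldots,F_{L_0}\) be such errors. Each \(F_1^\dagger F_j\)
preserves the code space. Hence \(U_j:=V^\dagger F_1^\dagger F_jV\) is unitary
and \(F_jV=F_1VU_j\). The projector \(VV^\dagger\) is a linear combination of
stabilizers, so
\(\tr(U_i^\dagger U_j)=\tr(VV^\dagger F_i^\dagger F_j)=0\) for \(i\ne j\).
Lemma~\ref{lem:confusable} gives the lower bound.

For the upper bound, fix a Pauli \(F_\sigma\) of each syndrome \(\sigma\), and
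put \(D_\sigma:=V^\dagger F_\sigma^\dagger\). The operators
\(D_\sigma^\dagger D_\sigma\) are the syndrome projectors. If \(F\) has
syndrome \(\sigma\), then \(D_\sigma FV\) is proportional to a Pauli whose
label depends only on the stabilizer class of \(F\). Otherwise it is zero.

(ii) If each list has one element, undoing that Pauli recovers the state.
Conversely, the Kraus operators \(D_\sigma\) of an exact decoding map satisfy
\(D_\sigma FV\in\C I\)~\cite{KL97}.

(iii) Given a list decoder, apply it and then measure in the Bell basis
\(\{(E_g\otimes I)\ket\Phi\}_g\). The outcomes satisfy
\(e\in g-\Lambda_\sigma\).

Conversely, refine the given measurement into rank-one effects
\(\ket{d_\sigma}\bra{d_\sigma}\) with output sets \(\Lambda'_\sigma\). Write
\(\ket{d_\sigma}=p^k(D_\sigma^\dagger\otimes I)\ket\Phi\). Taking the partial
trace of \(\sum_\sigma\ket{d_\sigma}\bra{d_\sigma}=I\) gives
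\(\sum_\sigma D_\sigma^\dagger D_\sigma=I\). For \(e\notin\Lambda'_\sigma\),
\[
  0=\bra{d_\sigma}(FVE_e\otimes I)\ket\Phi=\tr(D_\sigma FVE_e).
\]
Thus the Pauli expansion of \(D_\sigma FV\) is supported on
\(-\Lambda'_\sigma\).
\end{proof}

\subsection{Excluding all but two states}

The next lemma is the measurement in the proof of~\cite[Theorem~2]{DGL26},
which is based on~\cite{BCPT05}. We include the proof because we need
unnormalized vectors and the final estimate.

\begin{lemma}[Two-candidate measurement]
\label{lem:pair}
Let \(0\le\eta<1\). Suppose that vectors \(v_1,\ldots,v_L\) in a
finite-dimensional Hilbert space satisfy
\[
  \sum_{i\ne j}|\braket{v_i}{v_j}|\le\eta\|v_j\|^2
  \qquad\text{for every }j .
\]
Then there are vectors \(d_\tau\) with
\(\sum_\tau\ket{d_\tau}\bra{d_\tau}=I\), and sets \(S_\tau\subseteq[L]\) of
size at most two, such that \(\braket{d_\tau}{v_j}=0\) whenever
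\(j\notin S_\tau\). Moreover, for every \(j\),
\[
  \sum_{\tau:\,|S_\tau|=2}|\braket{d_\tau}{v_j}|^2\le\eta\|v_j\|^2 .
\]
\end{lemma}

\begin{proof}
Put \(G_{ij}:=\braket{v_i}{v_j}\). We define vectors \(t_1,\ldots,t_L\) whose
coordinates are indexed by singletons and pairs. For \(i<j\) with
\(G_{ij}\ne0\), set
\[
  t_i(\{i,j\}):=|G_{ij}|^{1/2},
  \qquad
  t_j(\{i,j\}):=G_{ij}|G_{ij}|^{-1/2}.
\]
Set \(t_j(\{j\}):=(G_{jj}-\sum_{i\ne j}|G_{ij}|)^{1/2}\), and let all other
entries be zero. These vectors have Gram matrix \(G\), so \(v_j\mapsto t_j\)
defines an isometry on \(\spn\{v_j\}\). Extend it to an isometry \(T\) on the
whole space by sending the orthogonal complement to new coordinates.

For each coordinate \(\tau\), put \(\bra{d_\tau}:=\bra\tau T\). Let
\(S_\tau:=\tau\) for a singleton or pair, and \(S_\tau:=\varnothing\) for a
new coordinate. All the claims follow from
\(\braket{d_\tau}{v_j}=t_j(\tau)\).
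\end{proof}

\section{A universal list-compression code}
\label{sec:compress}

\begin{theorem}[List compression]
\label{thm:compress}
Let \(k,L,\lambda\) be positive integers and let \(\delta\in(0,1]\). Assume that
\[
  \kappa:=p^\lambda\ge\frac{12L(L^2+k)}{\delta}.
\]
There is an explicit isometry \(C:\cH_k\to\cH_{3\lambda+k}\), depending only
on \(k\) and \(\lambda\), with the following property. For every set \(\cF\)
of at most \(L\) Paulis on \(\cH_{3\lambda+k}\), the pair \((C,\cF)\) has a
\(2\)-list decoder of ambiguity at most \(\delta\).

For \(p=2\), the encoder, and the decoder given \(\cF\), have cost
\(\operatorname{poly}(\kappa)\). The encoder can be built from Clifford gates
and \(O(k+\lambda)\) \(T\) gates, with all work qubits returned to \(\ket0\).
\end{theorem}

\subsection{The encoder}

Let \(\K:=\F_\kappa\), with trace map \(\Tr:\K\to\F_p\). The first
\(3\lambda\) qudits form the \emph{key register}, with basis \(\ket z\) for
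\(z\in\K^3\). Its Paulis are \(X(a)Z(b)\) for \(a,b\in\K^3\), where
\(Z(b)\ket z=\omega^{\Tr(b\cdot z)}\ket z\). The set of keys is
\[
  \Gamma:=\{(x,y,xy):x,y\in\K\},
  \qquad|\Gamma|=\kappa^2 .
\]

Put \(d:=\lceil2k/\lambda\rceil\le2k\). Fix an injective \(\F_p\)-linear map
\(e\mapsto(e^{(1)},\ldots,e^{(d)})\) from \(\F_p^{2k}\) to \(\K^d\), and define
the polynomial
\[
  g_e(x):=\sum_{i=1}^d e^{(i)}x^{i+1}.
\]
For \(u=(x,y,xy)\in\Gamma\), the map \(e\mapsto\Tr(y\,g_e(x))\) is
\(\F_p\)-linear. Hence there is a unique label \(w(u)\in\F_p^{2k}\) with
\[
  [e,w(u)]=\Tr(y\,g_e(x))\qquad\text{for all }e .
\]
Set \(W_u:=E_{w(u)}\) for \(u\in\Gamma\), and \(W_u:=I\) for
\(u\in\K^3\setminus\Gamma\). The encoder is
\[
  C\ket\psi:=\frac1\kappa\sum_{u\in\Gamma}\ket u\otimes W_u\ket\psi .
\]

\begin{lemma}[Shifts and phases]
\label{lem:keys}
\leavevmode
\begin{enumerate}[label=(\roman*),itemsep=2pt]
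\item For every nonzero \(a\in\K^3\), we have
\(|\Gamma\cap(\Gamma+a)|\le\kappa\).
\item For every nonzero \((b,e)\in\K^3\times\F_p^{2k}\), we have
\[
  \Bigl|\sum_{u\in\Gamma}\omega^{\Tr(b\cdot u)+[e,w(u)]}\Bigr|
  \le(2k+1)\kappa .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Write \(a=(\alpha_1,\alpha_2,\alpha_3)\). The point \((x,y,xy)+a\) lies in
\(\Gamma\) exactly when \(\alpha_2x+\alpha_1y=\alpha_3-\alpha_1\alpha_2\). This
equation has \(\kappa\) solutions if \((\alpha_1,\alpha_2)\ne0\), and none
otherwise.

(ii) Write \(b=(\beta_1,\beta_2,\beta_3)\) and
\(f(x):=\beta_2+\beta_3x+g_e(x)\). The sum equals
\[
  \sum_{x\in\K}\omega^{\Tr(\beta_1x)}\sum_{y\in\K}\omega^{\Tr(yf(x))}
  =\kappa\sum_{x:\,f(x)=0}\omega^{\Tr(\beta_1x)} .
\]
If \(f\) is a nonzero polynomial, it has at most \(d+1\le2k+1\) roots. If
\(f\) is the zero polynomial, then \(\beta_2\), \(\beta_3\), and \(e\) all
vanish. In that case \(\beta_1\ne0\), and the sum is zero.
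\end{proof}

\subsection{The decoder}

\begin{proof}[Proof of Theorem~\ref{thm:compress}]
We may ignore phases and decrease \(L\) so that \(\cF\) consists of exactly
\(L\) Paulis
\[
  F_j=X(a_j)Z(b_j)\otimes E_{e_j},\qquad j\in[L],
\]
with distinct triples \((a_j,b_j,e_j)\). For \(u\in\Gamma\), put
\(\chi_j(u):=\omega^{\Tr(b_j\cdot u)+[e_j,w(u)]}\). Commuting \(E_{e_j}\) past
\(W_u\) gives
\begin{equation}
\label{eq:corrupted}
  F_jC=\frac1\kappa\sum_{z\in\Gamma+a_j}
  \chi_j(z-a_j)\,\ket z\otimes W_{z-a_j}E_{e_j}.
\end{equation}

\smallskip
\noindent\textit{Step 1: choose an anchor.}
Define the set of anchors by
\[
  Y:=\{0\}\cup\bigcup_{i,j:\,a_i\ne a_j}(\Gamma+a_i)\cap(\Gamma+a_j),
  \qquad M:=|Y| .
\]
The point \(0\) is included only to make \(Y\) nonempty. By
Lemma~\ref{lem:keys}(i),
\begin{equation}
\label{eq:anchors}
  1\le M\le1+\binom L2\kappa\le L^2\kappa .
\end{equation}
A point \(z\notin Y\) lies in \(\Gamma+a\) for at most one value
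\(a\in\{a_1,\ldots,a_L\}\). Let \(a(z)\) be this value, or \(0\) if there is
none. For \(o\in Y\), define
\[
  A_o:=\ket o\bra o\otimes I
  +\frac1{\sqrt M}\sum_{z\notin Y}
  \ket z\bra z\otimes W_{o-a(z)}W_{z-a(z)}^\dagger .
\]
Then \(A_o^\dagger A_o=\sum_z\mu_o(z)\ket z\bra z\otimes I\), where
\[
  \mu_o(z):=
  \begin{cases}
    1,&z=o,\\
    0,&z\in Y\setminus\{o\},\\
    1/M,&z\notin Y.
  \end{cases}
\]
Since \(\sum_{o\in Y}\mu_o(z)=1\) for every \(z\), we have
\(\sum_oA_o^\dagger A_o=I\). The decoder first performs this measurement.

\smallskip
\noindent\textit{Step 2: each listed error now gives a product.}
Apply \(A_o\) to~\eqref{eq:corrupted}. The terms with
\(z\in Y\setminus\{o\}\) vanish. The term with \(z=o\), if present, has data
operator \(W_{o-a_j}E_{e_j}\). In a term with \(z\notin Y\), we have
\(a(z)=a_j\), so its data operator becomes
\[
  W_{o-a_j}W_{z-a_j}^\dagger W_{z-a_j}E_{e_j}=W_{o-a_j}E_{e_j}
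\]
as well. Therefore
\begin{equation}
\label{eq:product}
  A_oF_jC=\ket{v^o_j}\otimes P^o_j,
\end{equation}
where
\[
  P^o_j:=W_{o-a_j}E_{e_j},
  \qquad
  \ket{v^o_j}:=\frac1\kappa\sum_{z\in\Gamma+a_j}
  \sqrt{\mu_o(z)}\,\chi_j(z-a_j)\ket z .
\]
Up to a phase, \(P^o_j\) is a Pauli that the decoder can compute from \(o\)
and \(j\).

\smallskip
\noindent\textit{Step 3: the key states are nearly orthogonal.}
Fix \(o\). At least \(\kappa^2-M\) points of \(\Gamma+a_j\) lie outside \(Y\).
Since \(\kappa\ge2L^2\), inequality~\eqref{eq:anchors} gives
\begin{equation}
\label{eq:diagonal}
  M\kappa^2\|v^o_j\|^2\ge\kappa^2-M\ge\kappa^2/2 .
\end{equation}
Now let \(i\ne j\). If \(a_i\ne a_j\), the supports of \(v^o_i\) and \(v^o_j\)
can meet only at \(o\). Hence
\(M\kappa^2|\braket{v^o_i}{v^o_j}|\le M\). If \(a_i=a_j\), then
\[
  M\kappa^2\braket{v^o_i}{v^o_j}
  =\sum_{u\in\Gamma}M\mu_o(u+a_j)\,\overline{\chi_i(u)}\chi_j(u).
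\]
We have \(\sum_z|M\mu_o(z)-1|=2(M-1)\), so replacing every weight
\(M\mu_o(u+a_j)\) by \(1\) changes this sum by at most \(2M\). The unweighted
sum is bounded by Lemma~\ref{lem:keys}(ii), because
\((b_j-b_i,e_j-e_i)\ne0\). In both cases,
\begin{equation}
\label{eq:offdiagonal}
  M\kappa^2|\braket{v^o_i}{v^o_j}|
  \le2M+(2k+1)\kappa\le3(L^2+k)\kappa .
\end{equation}
Combining~\eqref{eq:diagonal} and~\eqref{eq:offdiagonal}, we obtain
\[
  \sum_{i\ne j}|\braket{v^o_i}{v^o_j}|
  \le\frac{6L(L^2+k)}{\kappa}\,\|v^o_j\|^2
  \le\frac\delta2\,\|v^o_j\|^2 .
\]

\smallskip
\noindent\textit{Step 4: measure the key.}
For each \(o\), apply Lemma~\ref{lem:pair} to \(v^o_1,\ldots,v^o_L\) with
\(\eta:=\delta/2\). Call the resulting vectors and sets \(d^o_\tau\) and
\(S^o_\tau\). Define
\[
  D_{o,\tau}:=(\bra{d^o_\tau}\otimes I)A_o .
\]
Then \(\sum_{o,\tau}D_{o,\tau}^\dagger D_{o,\tau}=I\). For
\(F=\sum_jc_jF_j\), equation~\eqref{eq:product} gives
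\begin{equation}
\label{eq:output}
  D_{o,\tau}FC=\sum_{j\in S^o_\tau}c_j\braket{d^o_\tau}{v^o_j}\,P^o_j .
\end{equation}
Let \(\Lambda_{o,\tau}\) be the set of labels of the \(P^o_j\) with
\(j\in S^o_\tau\). Since \(|S^o_\tau|\le2\), this is a \(2\)-list decoder.

To bound its ambiguity, fix a unit vector \(\psi\) and an anchor \(o\), and
put \(s_o:=\sum_j|c_j|^2\|v^o_j\|^2\). Call
\(\|D_{o,\tau}FC\psi\|^2\) the weight of \(\tau\). By~\eqref{eq:output} and
Lemma~\ref{lem:pair}, the outcomes with \(|S^o_\tau|=1\) have total weight at
least \((1-\eta)s_o\). By \(\|v+v'\|^2\le2\|v\|^2+2\|v'\|^2\), those with
\(|S^o_\tau|=2\) have total weight at most \(2\eta s_o\). The latter therefore
carry at most a \(2\eta/(1+\eta)\le\delta\) fraction of the weight for this
anchor. Summing over \(o\) proves the ambiguity bound.

\smallskip
\noindent\textit{Step 5: implementation for \(p=2\).}
The anchor measurement factors into a measurement of the key register,
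followed by one controlled Pauli for each of at most \(\kappa^3\) values of
\(z\). Step~4 acts on the key register alone, and its isometry is found by
Gram--Schmidt orthogonalization. Both measurements are isometries of dimension
\(\operatorname{poly}(\kappa)\) followed by standard-basis measurements. Since
\(k,L\le\kappa\), the decoder has cost \(\operatorname{poly}(\kappa)\).

To encode, prepare the uniform superposition over \((x,y)\) and compute
\(xy\). Then compute \(yx^2,\ldots,yx^{d+1}\) in work qubits by repeated
multiplication by \(x\). The label \(w(u)\) is a fixed \(\F_2\)-linear function
of these values, so the controlled \(W_u\) is a product of CZ and CNOT gates.
Finally, uncompute the work qubits. This takes \(2d+1\) multiplications in
\(\K\), which gives the polynomial cost.

For the \(T\)-count, we use the fact that multiplication in
\(\F_{2^\lambda}\) has tensor rank \(O(\lambda)\) over
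\(\F_2\)~\cite{CC88,Bal99}. Each multiplication can thus be done with CNOT
gates and \(O(\lambda)\) Toffoli gates. A Toffoli gate needs \(O(1)\) \(T\)
gates, and \(d\lambda\le2k+\lambda\). The total is \(O(k+\lambda)\).
\end{proof}

\subsection{Compressing the list of an arbitrary code}

\begin{corollary}[Subcodes with list size two]
\label{cor:compress}
Let \(V_0:\cH_{k_0}\to\cH_N\) be a code, let \(L\ge1\), and let
\(\delta\in(0,1]\). Put
\[
  r:=3\left\lceil\log_p\frac{12L(L^2+k_0)}{\delta}\right\rceil,
\]
and assume that \(r<k_0\). Let \(C:\cH_{k_0-r}\to\cH_{k_0}\) be the encoder of
Theorem~\ref{thm:compress}, and set \(V:=V_0C\). For every set \(\cF\) such
that \((V_0,\cF)\) has an \(L\)-list decoder, \((V,\cF)\) has a \(2\)-list
decoder of ambiguity at most \(\delta\). For \(p=2\), the additional cost of
encoding and decoding is \(\operatorname{poly}(k_0,L,1/\delta)\).
\end{corollary}

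\begin{proof}
Let \((D_\sigma,\Lambda_\sigma)_\sigma\) be the decoder of \(V_0\). On outcome
\(\sigma\), apply the decoder of Theorem~\ref{thm:compress} for the set
\(\{E_e:e\in\Lambda_\sigma\}\). For \(F\in\spn\cF\), the operator
\(D_\sigma FV_0\) lies in the span of this set. Hence the composite is a
\(2\)-list decoder. On input \(FV\psi\), its outcomes with lists of size two
have total weight at most
\(\delta\sum_\sigma\|D_\sigma FV_0C\psi\|^2=\delta\|FV\psi\|^2\).
\end{proof}

If \(\log L=o(N)\) and \(\delta=1/N\), the loss in rate is \(r/N=o(1)\).

\begin{remark}[What a list of two leaves undetermined]
After the first Pauli in the list is undone, the residual error lies in
\(\spn\{I,P\}\) for a known Pauli \(P\). Some Clifford unitary conjugates \(P\)
to an operator on the first qudit. In that basis, the other \(k-1\) logical
qudits are recovered exactly. The basis depends on the outcome, so this does
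not conflict with the bound \((1-R)/4\) for exact correction.
\end{remark}

\section{Singleton converses for general codes}
\label{sec:converse}

Throughout this section, \(V:\cH_k\to\cH_N\) is a code on \(n\) registers of
\(m\) qudits each.

\subsection{Exponential lists beyond the Singleton radius}

We adapt the entropic proof of the quantum Singleton bound~\cite{CC97}. Here
\(H\) denotes von Neumann entropy to base \(p\).

\begin{theorem}[Singleton bound for lists]
\label{thm:singleton}
If \(V\) is \((\rho,L)\)-QLD, then for every nonnegative integer
\(t\le\min\{\rho n,n/2\}\),
\[
  \log_pL\ge k-m(n-2t).
\]
\end{theorem}

\begin{proof}
Encode half of \(\ket\Phi\), and call the other half \(\mathsf R\). Partition
the registers into sets \(A,B,T\) with \(|A|=|B|=t\).

Apply a uniformly random Pauli on \(A\), and then the list decoder. Call the
output register \(\mathsf O\). Given the outcome \(\sigma\), the state of
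\(\mathsf{OR}\) is supported on the span of the Bell states
\((E_e\otimes I)\ket\Phi\) with \(e\in\Lambda_\sigma\). Averaging this state
over the local unitaries \(E_f\otimes\overline{E_f}\) gives a mixture of at
most \(L\) Bell states. For such a mixture,
\(H(\mathsf R\mid\mathsf O)\le\log_pL-k\). Conditional entropy is concave and
invariant under local unitaries, so the same bound holds before averaging.

The random Pauli replaces \(A\) by a maximally mixed state. Thus
\((\mathsf O,\sigma)\) is the output of a channel acting on \(BT\) alone. By
data processing, the encoded state satisfies
\(H(\mathsf R\mid BT)\le\log_pL-k\). In the same way,
\(H(\mathsf R\mid AT)\le\log_pL-k\). The encoded state is pure, so
\begin{align*}
  0&=H(\mathsf R\mid BT)+H(\mathsf R\mid A)\\
   &=H(\mathsf R\mid BT)+H(\mathsf R\mid AT)+I(\mathsf R;T\mid A)
   \le2(\log_pL-k)+2m|T| .
\end{align*}
Substituting \(|T|=n-2t\) proves the claim.
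\end{proof}

\subsection{A generalized Singleton bound for few non-Clifford gates}

Say that \(V\) has \emph{non-Clifford cost} at most \(\nu\) if there is a
unitary circuit \(U\), consisting of Clifford gates and at most \(\nu\)
arbitrary single-qudit gates, such that
\[
  U\bigl(\ket\psi\otimes\ket{0}^{\otimes(N+w-k)}\bigr)
  =V\ket\psi\otimes\ket0^{\otimes w}
\]
for some number \(w\) of work qudits. Clifford encoders have \(\nu=0\).

\begin{theorem}[Generalized Singleton bound with non-Clifford cost]
\label{thm:magic}
Suppose that \(V\) has non-Clifford cost at most \(\nu\). For \(L\ge1\), put
\[
  t:=\left\lceil
  \frac{N-k+4\nu+\lceil\log_p(L+1)\rceil}{2m}\right\rceil .
\]
If \(2t\le n\) and \(\rho n\ge\lceil Lt/(L+1)\rceil\), then \(V\) is not
\((\rho,L)\)-QLD.
\end{theorem}

The proof counts surviving Paulis as in the theory of stabilizer
nullity~\cite{BCHK20}. It then uses the dimension count of the cleaning
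lemma~\cite{BT09} and the patching step of~\cite{ST20,JM26}.

\begin{proof}
Let \(\cN\) be the set of labels \(x\in\F_p^{2N}\) such that
\(E_xV\propto VE_e\) for some \(e\in\F_p^{2k}\). This is a subspace, and
\(\phi(x):=e\) is a well-defined linear map on it. Put \(\cS:=\ker\phi\).

\smallskip
\noindent\textit{Step 1: most Paulis survive the encoder.}
Consider the input Paulis \(E_e\otimes Z(b)\), where \(Z(b)\) acts on the
\(N+w-k\) ancillas. Their labels form a space of dimension \(N+w+k\).
Conjugate them through the circuit gate by gate. A Clifford gate acts on
labels by an invertible linear map. At each other gate, keep only the labels
that vanish on its qudit, which lowers the dimension by at most two.

We obtain a space of output labels \((x,x')\) of dimension at least
\(N+w+k-2\nu\), each satisfying
\[
  E_xV\otimes E_{x'}\ket0^{\otimes w}\propto VE_e\otimes\ket0^{\otimes w}
  \qquad\text{for some }e .
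\]
Hence \(x\in\cN\), and \(x'\) has no \(X\)-part. Since \(x'\) ranges over a
space of dimension at most \(w\), it follows that
\[
  \dim\cN\ge N+k-2\nu,
  \qquad
  \dim\cS\ge\dim\cN-2k\ge N-k-2\nu .
\]
Paulis with labels in \(\cS\) act as scalars on the code space, and those with
labels in \(\cN\) preserve it. Therefore
\(\cS\subseteq\cN\subseteq\cS^\perp\). The displayed bounds show that \(\cN\)
has codimension at most \(4\nu\) in \(\cS^\perp\). Also, the code lies in a
joint eigenspace of dimension \(p^{N-\dim\cS}\), so \(\dim\cS\le N-k\).

\smallskip
\noindent\textit{Step 2: find many logical classes on \(t\) registers.}
For a label space \(\mathcal X\) and a set \(A\) of registers, let
\(\mathcal X_A\) be the subspace of labels supported in \(A\). Choose disjoint
sets \(A,B\) of size \(t\), named so that \(\dim\cS_A\le\dim\cS_B\). Then
\(\dim\cS_A\le\dim\cS_{A^c}\). The projection of \(\cS\) onto \(A\) has
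dimension \(\dim\cS-\dim\cS_{A^c}\), and hence
\[
  \dim(\cS^\perp)_A=2mt-\dim\cS+\dim\cS_{A^c}
  \ge2mt-(N-k)+\dim\cS_A .
\]
It follows that
\[
  \dim\phi(\cN_A)=\dim\cN_A-\dim\cS_A
  \ge2mt-(N-k)-4\nu\ge\log_p(L+1).
\]
So there are \(x_0,\ldots,x_L\in\cN_A\) with distinct images under \(\phi\).

\smallskip
\noindent\textit{Step 3: patch.}
Partition \(A\) into sets \(J_0,\ldots,J_L\), each of size at least
\(\lfloor t/(L+1)\rfloor\). Let \(g\) be the label that agrees with \(x_j\) on
\(J_j\) for each \(j\), and vanishes outside \(A\). Each error \(E_{x_j-g}\)
has weight at most \(\lceil Lt/(L+1)\rceil\le\rho n\), and
\[
  E_{x_j-g}V\propto(E_{-g}V)\,E_{\phi(x_j)} .
\]
By Lemma~\ref{lem:confusable}, every decoder needs list size at least \(L+1\).
\end{proof}

\section{Explicit codes}
\label{sec:explicit}

In this section, \(p=2\).

\subsection{Subcodes of folded quantum Reed--Solomon codes}

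Let \(R_1:=(1+R)/2\). The balanced FQRS code of rate
\(R\)~\cite{BGG24,JM26} is a CSS code on \(n\) registers of dimension \(q^s\),
where \(q>sn\). Its two components are \(s\)-folded generalized Reed--Solomon
codes of rate \(R_1\) over \(\F_q\). We use three known facts, valid for fixed
\(\ell\ge2\), \(\gamma\in(0,(1-R)/2)\), and \(s\ge16\ell/\gamma^2\). Put
\(\rho:=(1-R)/2-\gamma=1-R_1-\gamma\).

\begin{enumerate}[label=(\alph*),itemsep=2pt]
\item The code is \((\rho,\ell,L_0)\)-QLR with
\(L_0=\lfloor(\ell/(R_1+\gamma/2))^{3+2R_1/\gamma}\rfloor\)
\cite[Theorem~5.2]{JM26}.

\item For large \(n\) with \(R_1n\in\N\), it is not
\((\rho,\ell,\ell^{\lceil R_1/\gamma\rceil}-1)\)-QLR
\cite[Theorem~5.4]{JM26}.

\item For either component and any local lists of size \(\ell\), the codewords
that disagree with the lists on at most \(\rho n\) registers lie in an affine
space of \(\F_q\)-dimension at most \(4\ell/\gamma\). This space can be found
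by linear algebra in polynomial time~\cite{GW13}; see
also~\cite[Theorem~2.9]{JM26}.
\end{enumerate}

By Proposition~\ref{prop:consistent}(i), facts (a) and (b) hold in the sense
of Definition~\ref{def:decoder}. In particular, no choice of decoder reduces
the list size of the full code below \(\ell^{\lceil R_1/\gamma\rceil}\).

\begin{theorem}[FQRS subcodes]
\label{thm:fqrs}
Fix a rational \(R\in(0,1)\), and \(\ell,\gamma,s\) as above. Let \(n\) be
sufficiently large with \(R_1n\in\N\), and let \(q\) be the least power of two
exceeding \(sn\). The balanced FQRS code has an explicit subcode with
\(O(\log n)\) fewer logical qubits, and hence rate \(R-O(1/n)\), that is
\[
  \left(\frac{1-R}{2}-\gamma,\ \ell,\ 2\right)\text{-QLR}
\]
with ambiguity at most \(1/n\). Its encoder and decoder are efficient.
\end{theorem}

\begin{proof}
Apply Corollary~\ref{cor:compress} to a Clifford encoder of the FQRS code,
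with \(L=L_0\) and \(\delta=1/n\). Here \(k_0=Rsn\log q\), so
\(r=O(\log n)\).

It remains to compute the list of the FQRS code efficiently. Measure the
syndrome, and find any Pauli with that syndrome by Gaussian elimination.
Subtract its label from the local lists, and project the lists onto the \(X\)-
and \(Z\)-sectors. Fact (c) gives at most
\(q^{8\ell/\gamma}=\operatorname{poly}(n)\) pairs of candidates. Keep the pairs
that satisfy the joint list constraint, and compute their logical labels. By
fact (a), at most \(L_0\) distinct labels remain.
\end{proof}

\subsection{Constant alphabets}

We use the following consequence of~\cite[Theorem~1.1]{GJS26}. For all
\(R'\in(0,1)\) and \(\gamma'>0\), there are constants \(m,L_0\) and an explicit
infinite family of CSS codes with \(m\) qubits per register and rates
\(R'_n\ge R'\). For every \(X\)- or \(Z\)-syndrome, at most \(L_0\) stabilizer
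classes contain an error of weight at most \(((1-R'_n)/2-\gamma')n\). Given the
syndrome, a randomized polynomial-time algorithm outputs at most \(L_0\)
classes, which include all of these with probability \(1-o(1)\).

\begin{theorem}[Explicit constant-alphabet QLD]
\label{thm:constant}
For all \(R\in(0,1)\) and \(\gamma>0\), there is an explicit infinite family of
codes with a constant number of qubits per register and rates \(R_n\ge R\)
that are \(((1-R_n)/2-\gamma,\,2)\)-QLD with ambiguity at most \(1/n\). The
encoder is efficient. The decoder is efficient given a fixed advice string of
polynomial length.
\end{theorem}

\begin{proof}
Take the family above with some \(R'\in(R,1)\) and \(\gamma'=\gamma/2\). Run
its randomized algorithm \(mn+2\) times in each sector, and take the union of
the outputs. For large \(n\), this misses a required class of a given syndrome
with probability at most \(2^{-mn-2}\). There are at most \(2^{mn+1}\) sector
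syndromes, so some choice of the random bits works for all of them. Use this
choice as the advice.

Pairing the two sector lists gives an efficient \(O(n^2)\)-list decoder. Apply
Corollary~\ref{cor:compress} with \(\delta=1/n\); the resulting subcode does
not depend on the advice. Its rate is \(R_n=R'_n-O(\log n/n)\). For large
\(n\), we have \(R_n\ge R\) and \((1-R'_n)/2-\gamma'\ge(1-R_n)/2-\gamma\).
\end{proof}

\section{Subcodes of random stabilizer codes}
\label{sec:random}

\subsection{Achievability: The hashing bound}

For \(Q=p^m\), \(1\le\ell<Q^2\), and \(0\le\rho\le1-\ell/Q^2\), put
\[
  h_{Q,\ell}(\rho):=h(\rho)+(1-\rho)\log\ell+\rho\log(Q^2-\ell).
\]
By the standard volume estimate, a QLR instance with these parameters allows
at most \(2^{nh_{Q,\ell}(\rho)}\) Pauli errors.

\begin{theorem}[List size two at the hashing bound]
\label{thm:random}
Fix \(Q,\ell,\rho\) as above, and let
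\[
  0<R<1-\frac{h_{Q,\ell}(\rho)}{\log Q}.
\]
For all sufficiently large \(n\), there is a code of rate at least \(R\), on
\(n\) registers of dimension \(Q\), that is \((\rho,\ell,2)\)-QLR with
ambiguity at most \(1/n\).
\end{theorem}

For \(Q=2\) and \(\ell=1\), the rate condition is
\(R<1-h(\rho)-\rho\log3\). At radius \(\rho=(1-R)/2-\gamma\), it holds whenever
\(Q\ge(2\ell)^{1/\gamma}\), because
\(h_{Q,\ell}(\rho)\le\log(2\ell)+2\rho\log Q\).

\begin{proof}
We first obtain a constant list size by the random-coding argument
of~\cite{LS08}. Write \(\theta:=h_{Q,\ell}(\rho)\). Choose \(R_0\) with
\(R<R_0<1-\theta/\log Q\), and put \(c:=\lfloor(1-R_0)N\rfloor\), where
\(N=mn\). Starting from \(\cS_0=\{0\}\), form \(\cS_i\) by adding to
\(\cS_{i-1}\) a uniformly random label in
\(\cS_{i-1}^\perp\setminus\cS_{i-1}\). Then \(\cS:=\cS_c\) is the label space
of a stabilizer code of rate at least \(R_0\).

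Fix labels \(x_1,\ldots,x_J\). We claim that
\begin{equation}
\label{eq:random}
  \Pr\bigl[x_1,\ldots,x_J\text{ lie in }\cS^\perp
  \text{ and are independent modulo }\cS\bigr]\le p^{-Jc}.
\end{equation}
This event implies the corresponding event for every \(\cS_i\). If it holds
for \(\cS_{i-1}\), the functionals \([\cdot,x_j]\) are independent on
\(\cS_{i-1}^\perp\) and vanish on \(\cS_{i-1}\). The next label is then in
their common kernel with probability at most \(p^{-J}\). This
proves~\eqref{eq:random}.

If an instance contains more than \(p^{J-1}\) stabilizer-distinct errors with a
common syndrome, it contains labels \(y_0,\ldots,y_J\) whose differences
\(y_j-y_0\) satisfy the event in~\eqref{eq:random}. It suffices to consider
the at most \(Q^{2\ell n}\) instances whose local lists have size exactly
\(\ell\). The failure probability is therefore at most
\begin{equation}
\label{eq:union}
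  Q^{2\ell n}\cdot2^{(J+1)\theta n}\,p^{-Jc}.
\end{equation}
Since \((1-R_0)\log Q>\theta\), this tends to zero for a sufficiently large
constant \(J\). By Proposition~\ref{prop:consistent}(i), some stabilizer code
of rate at least \(R_0\) is \((\rho,\ell,p^{J-1})\)-QLR.
Corollary~\ref{cor:compress}, with \(\delta=1/n\), reduces its list size to two
and lowers its rate by \(O(\log n/n)\).
\end{proof}

\subsection{Matching list sizes and gate counts}

Fix \(R\in(0,1)\). Let \(L^\star_{\rm QLD}(\rho)\) be the least \(L\) such
that, for some fixed register dimension, there are \((\rho,L)\)-QLD codes of
rate at least \(R\) for infinitely many \(n\). Define
\(L^\star_{\rm QLR}(\rho,\ell)\) in the same way, and put
\(\rho_L^\star:=\sup\{\rho:L^\star_{\rm QLD}(\rho)\le L\}\).

\begin{corollary}[Optimal list sizes for general quantum codes]
\label{cor:matching}
We have
\[
  L^\star_{\rm QLD}(\rho)=
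  \begin{cases}
    1,&0\le\rho<(1-R)/4,\\
    2,&(1-R)/4<\rho<(1-R)/2.
  \end{cases}
\]
For every \(\ell\ge2\) and \(0\le\rho<(1-R)/2\), we have
\(L^\star_{\rm QLR}(\rho,\ell)=2\). For every fixed \(\rho>(1-R)/2\), both
problems require list size \(2^{\Omega(n)}\). In particular,
\(\rho_1^\star=(1-R)/4\), and \(\rho_L^\star=(1-R)/2\) for all \(L\ge2\).
\end{corollary}

\begin{proof}
Theorem~\ref{thm:random} gives list size two below \((1-R)/2\).
Theorem~\ref{thm:singleton}, with
\(t=\min\{\lfloor\rho n\rfloor,\lfloor n/2\rfloor\}\), gives the exponential
lower bound above this radius.

By Proposition~\ref{prop:consistent}(ii), list size one is exact correction.
The quantum Singleton bound \(k\le m(n-4\lfloor\rho n\rfloor)\)
\cite{KL97,Rai99} excludes it for \(\rho>(1-R)/4\). For \(\rho<(1-R)/4\), take
\(J=\ell=1\) in the proof of Theorem~\ref{thm:random}. QLD has only one
instance, so the first factor of~\eqref{eq:union} can be dropped. The rest
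tends to zero if \(2\theta<(1-R_0)\log Q\). This holds when
\(R<R_0<1-4\rho\) and \(Q\) is large.

Finally, no code is \((0,2,1)\)-QLR. Since the Paulis span all operators, some
\(V^\dagger E_xV\) is not a multiple of the identity. The local lists
\(\cE_i=\{0,x_i\}\) allow both \(I\) and \(E_x\), and this pair violates the
Knill--Laflamme conditions.
\end{proof}

\begin{corollary}[Cost of exceeding the generalized Singleton radius]
\label{cor:gates}
Fix \(R\in(0,1)\), \(L\ge2\), and
\[
  \frac{L}{L+1}\cdot\frac{1-R}{2}<\rho<\frac{1-R}{2}.
\]
For all sufficiently large \(n\), every \((\rho,L)\)-QLD code of rate at least
\(R\) on \(N=mn\) qudits has non-Clifford cost \(\Omega(N)\). For \(p=2\) and a
suitable constant \(m\), there are such codes of non-Clifford cost \(O(N)\).
\end{corollary}

\begin{proof}
Suppose that the cost is at most \(\eps N\). The parameter \(t\) of
Theorem~\ref{thm:magic} is then at most \(((1-R)/2+2\eps)n+O(1)\). If \(\eps\)
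is a small enough constant, both hypotheses of that theorem hold for large
\(n\), which is a contradiction.

For the upper bound, use the codes of Theorem~\ref{thm:random}. Their encoder
is \(C\) followed by a Clifford encoder. By Theorem~\ref{thm:compress}, it
needs \(O(k+\log n)=O(N)\) \(T\) gates.
\end{proof}

\end{document}
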